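# Second-order minimax variable selection with Hamming loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax Hamming risk $R$ of variable selection, over all selectors, in the Gaussian mean model in $\mathbb R^d$ with at most $s$ nonzero means, each at least $a>0$. Let $\psi$ be the minimax risk of separable selectors, found by Butucea, Ndaoud, Stepanova and Tsybakov. We prove that $R\ge\max(1/2,\,1-5s^{-2/3})\,\psi$ for all $a>0$ and $s\le d/2$. Neither the constant $1/2$ nor the exponent $2/3$ can be improved. Our main result gives the exact asymptotics of $\psi-R$ in terms of a penalized Fisher information, together with nonseparable selectors that attain it. It reveals a phase transition at $\psi\asymp s^{2/3}$, inside the region of almost full recovery. The result extends to means of arbitrary sign and to families with monotone likelihood ratio.

## 1. Introduction

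The expected number of wrongly classified variables is a standard measure of accuracy in high-dimensional variable selection. The conditions under which it vanishes, or is negligible compared with the sparsity, are known for many models; see, for example, [10, 15, 5, 9]. Less is known about the value of the minimax risk itself.

We work in the Gaussian sequence model
$$X_j=\theta_j+\sigma\xi_j,\qquad j=1,\dots,d,$$
with independent standard Gaussian $\xi_j$ and known $\sigma>0$. By rescaling we take $\sigma=1$. For $a>0$ and an integer $s\ge1$, let $\Theta_d(s,a)$ be the set of vectors with at most $s$ nonzero components, each of absolute value at least $a$. Let $\Theta_d^+(s,a)$ be the subset of vectors with nonnegative components.

A *selector* is an estimator of $\eta=(I(\theta_j\neq0))_{j\le d}$ with values in $\{0,1\}^d$. It is *separable* if its $j$th component is a function of $X_j$ alone. The loss is the Hamming distance $|\tilde\eta-\eta|=\sum_j|\tilde\eta_j-\eta_j|$, and the minimax risk over all selectors is
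$$R=\inf_{\tilde\eta}\ \sup_{\theta\in\Theta_d^+(s,a)}\mathbf E_\theta|\tilde\eta-\eta| .$$
We write $\xi$ for a standard Gaussian variable, and $\varphi,\Phi$ for its density and distribution function.

Butucea, Ndaoud, Stepanova and Tsybakov [5, Theorems 2.1 and 2.2] showed that, for $s\le d/2$, the selector $\hat\eta_j^+=I(X_j\ge t)$ is minimax among separable selectors. Its threshold and maximal risk are
$$t=\frac a2+\frac1a\log\Big(\frac ds-1\Big),\qquad \psi=(d-s)\Phi(-t)+s\Phi(t-a).$$
In their notation, $\psi=s\Psi_+(d,s,a)$. For arbitrary selectors they proved
$$\psi\ \ge\ R\ \ge\ \frac{s'}s\,\psi-4s'\exp\Big(-\frac{(s-s')^2}{2s}\Big),\qquad 0<s'\le s. \tag{1}$$
The right-hand side is at most $\psi\,\big(1-\sqrt{2\log(4s/\psi)/s}\big)_+$. In particular, it is void for large $a$.

Butucea, Mammen, Ndaoud and Tsybakov [4] later considered vectors with exactly $s$ nonzero components. They identified the minimax selector as the Bayes rule for the uniform prior, and showed that selecting the $s$ largest observations is optimal within a factor 2. Abraham, Castillo and Roquain [1] proved that the minimax risk is $s\Phi(-x)+o(s)$ when $a=\sqrt{2\log(d/s)}+x$, $s\to\infty$ and $s/d\to0$. They also gave adaptive procedures, and rates for stronger signals. Ghosh [11] attains the same constant with a step-down procedure when the sparsity is only bounded by $s$. These results do not say how much is gained on $\Theta_d^+(s,a)$ by dropping separability.

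We answer this question. Section 2 replaces (1) by a bound that is uniform in $d$ and $a$ and has the optimal order in $s$. It also determines $R$ up to an error $4\psi^{4/3}$. Section 3 contains the main result, the exact asymptotics of $\psi-R$. Section 4 extends it to non-Gaussian models and to $\Theta_d(s,a)$, and Section 5 derives explicit formulas. For example, suppose that $s\to\infty$, $s/d\to0$ and $t/a\to\rho<1$. Then
$$R=\begin{cases}\psi-\dfrac{\sin(\pi\rho)}{2\pi}+o(1)&\text{if }\psi/s^{2/3}\to\infty,\\[2mm] \psi\Big(1-\dfrac{2^{1/3}\zeta\rho(1-\rho)^{1/3}+o(1)}{s^{2/3}}\Big)&\text{if }\psi/s^{2/3}\to0,\end{cases}$$
where $-\zeta=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$. All proofs are collected in the Appendix.

Finally, we mention the origin of some ideas used below. Thresholds that depend on an estimated proportion of signals go back to compound decision theory; see Hannan and Robbins [13]. For quadratic loss, separable and permutation-invariant oracles are compared in [12, 17]. Second-order minimaxity was linked to minimal Fisher information by Levit [16] and Bickel [2], and our squared-sine prior is a discrete version of theirs. Moment-constrained versions of their problem are studied in [8, 7]. Our lower bounds also use Assouad's coordinatewise argument, and the tilting method of Pitman [18], which rests on a theorem of Darroch [6].

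## 2. Nonasymptotic bounds over all selectors

We begin with a uniform comparison of $R$ and $\psi$.

**Theorem 2.1.** *For any $a>0$ and $s\le d/2$,*
$$\max\big(1/2,\ 1-5s^{-2/3}\big)\,\psi\le R\le\psi .$$

Thus $\hat\eta^+$ is asymptotically minimax among all selectors whenever $s\to\infty$, with no further condition on $d$ or $a$. The optimality of $1/2$ and $2/3$ is shown in Section 5.

When $\psi$ is small we can say more. Let $f_0,f_1$ be the densities of $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(a,1)$, and set
$$\mathcal E=\max_p\ \sum_{k=1}^s\int\min\big\{(d-k+1)p_{k-1}f_0,\ kp_kf_1\big\},$$
where $p=(p_0,\dots,p_s)$ ranges over probability vectors.

**Theorem 2.2.** *For any $a>0$ and $s\le d/2$,*
$$\psi/2\le\mathcal E\le R\le\mathcal E+4\psi^{4/3}.$$

Hence $R/\mathcal E\to1$ throughout the region of exact recovery $\psi\to0$, including the case of bounded $s$.

## 3. Second-order minimax selectors

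Let $E_0,E_1$ denote expectations under $P_0,P_1$. Put
$$Z_j=\log\frac{sf_1(X_j)}{(d-s)f_0(X_j)},\qquad M(u)=sP_1(Z<u),\qquad N(u)=(d-s)P_0(Z\ge u),$$
where $Z$ stands for any one of the $Z_j$. Then $\psi=M(0)+N(0)$. With $q(z)=1/(1+e^{-z})$, define
$$h=M'(0),\qquad \gamma=\frac{M(0)}s-\frac{N(0)}{d-s},$$
$$V=sE_1[1-q(Z)]=(d-s)E_0\,q(Z),\qquad b=1-\frac Vs-\frac V{d-s},\qquad v=\frac Vb .$$
In the Gaussian model, $Z_j=a(X_j-t)$, $h=s\varphi(t-a)/a$ and $\gamma=\Phi(t-a)-\Phi(-t)$.

The variable
$$Y_j=\frac1b\Big(q(Z_j)-\frac V{d-s}\Big)$$
has mean 0 under $P_0$ and mean 1 under $P_1$. So $\sum_jY_j$ estimates the number of signals. Its variance is $v$ when there are $s$ signals of size $a$ (Lemma A.2).

Let $L=\max\{\sqrt v,\ (h/\gamma)^{1/3}\}$. For $g\in C_c^\infty(\mathbb R)$, consider the selector $\hat\eta^g$ with components
$$\hat\eta_j^g=I\Big(Z_j\ge\frac1L\,g\Big(\frac{T_j}L\Big)\Big),\qquad T_j=s-\sum_{i\ne j}Y_i. \tag{2}$$
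It is computed in $O(d)$ operations, and $g=0$ gives $\hat\eta^+$.

For a probability measure $F$ on $\mathbb R$, let $\mathcal I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I(F)=\infty$ otherwise. For $\kappa>0$ and $\tau\ge0$, set
$$\Lambda(\kappa,\tau)=\inf_\nu\Big\{\kappa\int x\,\nu(dx)+\frac12\,\mathcal I\big(\nu*\mathcal N(0,\tau^2)\big)\Big\}, \tag{3}$$
where $\nu$ ranges over probability measures on $[0,\infty)$. From now on, $s$ and $a$ may depend on $d$.

**Theorem 3.1.** *Let $d\to\infty$, $s\ge\log d$, $\limsup s/d<1/2$ and $\limsup\psi/s<1$. Then*
$$R=\psi-(1+o(1))\,h\,\Lambda\big(\gamma/h,\sqrt v\big). \tag{4}$$
*The same expansion holds for $R^*=\inf_g\sup_{\theta\in\Theta_d^+(s,a)}\mathbf E_\theta|\hat\eta^g-\eta|$.*

The last assumption says that $\hat\eta^+$ improves by a constant factor on selecting nothing. There is no upper restriction on $a$.

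The next lemma lists the properties of $\Lambda$ that we need. They are of a classical type. Write
$$\mathcal Sg=g'+g^2/2,\qquad \mathcal K=\{(1,\tau):0\le\tau\le1\}\cup\{(\kappa,1):1\le\kappa\le\infty\}.$$

**Lemma 3.1.** (i) *$\Lambda(\kappa,\tau)=\ell^{-2}\Lambda(\kappa\ell^3,\tau/\ell)$ for all $\ell>0$, and $\Lambda(\kappa,0)=\zeta(2\kappa^2)^{1/3}$.*

(ii) *For $\tau>0$ we have $\Lambda(\infty,\tau):=\lim_{\kappa\to\infty}\Lambda(\kappa,\tau)=1/(2\tau^2)$. For all finite $\kappa>0$ and $\tau\ge0$,*
$$\Lambda(\kappa,\tau)=\sup_{g\in C_c^\infty}\ \inf_{x\ge0}\big\{\kappa x-\mathbf E\,\mathcal Sg(x+\tau\xi)\big\}. \tag{5}$$

(iii) *$\Lambda$ is continuous in $\kappa$. It is positive and continuous on the compact set $\mathcal K$.*

(iv) *If $\tau>0$, the infimum in (3) may be restricted to finitely supported $\nu$.*

**Remark 3.1.** The proof of Theorem 3.1 shows that $g$ should nearly attain the supremum in (5) at the limit of $(\gamma L^3/h,\sqrt v/L)\in\mathcal K$. At the endpoint $(\infty,1)$, one takes a smooth truncation of $g(x)=-x$. At the endpoint $(1,0)$, one takes a truncation of $2(A'/A)(x+\delta)$ with small $\delta>0$, where $A(x)=\mathrm{Ai}(2^{-1/3}x-\zeta)$.

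**Remark 3.2.** Like $\hat\eta^+$, the selectors (2) use $s$ and $a$. We do not treat adaptation. We also do not determine the second-order term when $\psi/s\to1$ or $s/d\to1/2$, although Section 2 applies there.

## 4. Generalizations and extensions

### 4.1. Families with monotone likelihood ratio

Let $\{\mathsf f_\vartheta,\ \vartheta\in\mathcal U\}$, $\mathcal U\subseteq\mathbb R$, be positive densities on a subset of $\mathbb R$ such that $\mathsf f_{\vartheta'}/\mathsf f_\vartheta$ is strictly increasing whenever $\vartheta<\vartheta'$. The $X_j$ are independent with densities $\mathsf f_{\theta_j}$.

Given $a_0<a_1$ in $\mathcal U$, consider the class of $\theta\in\mathcal U^d$ such that $\theta_j\ge a_1$ on a set $S$ of at most $s$ indices and $\theta_j\le a_0$ elsewhere. Let $\eta_j=I(j\in S)$. We define $R$ and $R^*$ for this class. All other quantities, including $\psi=M(0)+N(0)$, are defined as in Section 3 with $f_i=\mathsf f_{a_i}$. The family and $a_0,a_1$ may depend on $d$.

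**Theorem 4.1.** *Let $s\to\infty$. Assume that, for some $\varepsilon\in(0,1)$ and all large $d$:*

* (C1) *$s\le d/2$ and $\psi\le(1-\varepsilon)s$;*
* (C2) *$M$ is twice continuously differentiable on $[-\varepsilon,\varepsilon]$, with $|M''|\le h/\varepsilon$ there;*
* (C3) *$s^{\varepsilon-1}\psi\le h\le s\gamma/\varepsilon$.*

*Then (4) holds for both $R$ and $R^*$.*

### 4.2. Means of arbitrary sign

For the Gaussian class $\Theta_d(s,a)$, take $f_0=\varphi$ and $f_1=\{\varphi(\cdot-a)+\varphi(\cdot+a)\}/2$ in the definitions of Section 3. Then
$$Z_j=\log\cosh(aX_j)-a^2/2-\log(d/s-1),$$
and $\psi$ is the quantity $s\bar\Psi(d,s,a)$ of [5].

**Corollary 4.1.** *Let $d\to\infty$, $s\ge\log d$, $s/d\to0$ and $\limsup\psi/s<1$. Then (4) holds for the minimax risk over $\Theta_d(s,a)$, and it is attained by selectors of the form (2).*

## 5. Asymptotic analysis. A second-order phase transition

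By Lemma 3.1, expansion (4) implies
$$\psi-R\asymp\min\{h/v,\ (h\gamma^2)^{1/3}\}.$$
More precisely,
$$\psi-R\sim\frac h{2v}\ \text{ if }\ \frac{\gamma v^{3/2}}h\to\infty,\qquad\quad \psi-R\sim\zeta(2h\gamma^2)^{1/3}\ \text{ if }\ \frac{\gamma v^{3/2}}h\to0. \tag{6}$$
We now make this explicit for the Gaussian class $\Theta_d^+(s,a)$.

**Theorem 5.1.** *Assume that $s\to\infty$, $s/d\to0$ and $t/a\to\rho\in[1/2,1)$.*

(i) *If $\psi/s^{2/3}\to\infty$, then $\psi-R\to\sin(\pi\rho)/(2\pi)$.*

(ii) *If $\psi/s^{2/3}\to0$, then $s^{2/3}(1-R/\psi)\to2^{1/3}\zeta\rho(1-\rho)^{1/3}$.*

(iii) *If $\psi/s^{2/3}\to c_0\in(0,\infty)$, then*
$$\psi-R\to\frac{\sin(\pi\rho)}\pi\,\Lambda(\kappa,1),\qquad \kappa=\frac1{1-\rho}\Big(\frac{\pi\rho(1-\rho)c_0}{\sin(\pi\rho)}\Big)^{3/2}.$$

Part (ii) shows that the exponent in Theorem 2.1 is optimal.

As an illustration, let $s\sim d^{1-\beta}$ with $0<\beta<1$, and $a=\sqrt{2r\log d}$ with $r>\beta$. Then $\rho=(r+\beta)/(2r)$ and $\psi=d^{1-\beta-(r-\beta)^2/(4r)+o(1)}$. The transition occurs at
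$$r^*(\beta)=\tfrac13\big(\sqrt{1-\beta}+\sqrt{1+2\beta}\big)^2 .$$
This curve lies strictly between the boundaries $r=\beta$ of almost full recovery and $r=(1+\sqrt{1-\beta})^2$ of exact recovery. For $\beta<r<r^*(\beta)$, the minimax risk grows as a power of $d$, and we know it up to a vanishing error:
$$R=\psi-\frac1{2\pi}\cos\Big(\frac{\pi\beta}{2r}\Big)+o(1).$$

Our last result concerns fixed dimension and strong signals. Let $\mu_{d,s}$ be the largest eigenvalue of the symmetric tridiagonal matrix of order $s+1$ with zero diagonal and off-diagonal entries $\sqrt{k(d-k+1)}$, $k=1,\dots,s$. It is the spectral radius of the Hamming ball of radius $s$, viewed as a subgraph of the cube $\{0,1\}^d$; cf. [3].

**Corollary 5.1.** *For fixed $d$ and $s\le d/2$,*
$$\lim_{a\to\infty}\frac R\psi=\frac{\mu_{d,s}}{2\sqrt{s(d-s)}} .$$

Since $\mu_{d,1}=\sqrt d$, the constant $1/2$ in Theorem 2.1 is optimal.

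## Appendix

We start with facts that hold in the general setting of Section 4.1. By the definition of $Z$, for any $\phi\ge0$,
$$sE_1\phi(Z)=(d-s)E_0[e^Z\phi(Z)]. \tag{7}$$
In particular, $N'(u)=-e^{-u}M'(u)$ wherever $M$ is differentiable. For $x,y\ge0$, put
$$G(x,y)=\int\min\{x(d-s)f_0,\ ysf_1\}=\min_{u\in[-\infty,\infty]}\{xN(u)+yM(u)\},$$
$$\Gamma(x,y)=xN(0)+yM(0)-G(x,y).$$
The minimum is attained at $u=\log(x/y)$. The function $G$ is nondecreasing in each argument, concave and homogeneous of degree one, and $G(1,1)=\psi$. The function $\Gamma$ is convex and satisfies
$$0\le\Gamma(x,y)\le\psi(x+y),\qquad \Gamma(1,y)=\int_1^y\{M(0)-M(-\log w)\}\,dw. \tag{8}$$

Let $Q_k$ be the law of $X'=(X_1,\dots,X_{d-1})$ when the coordinates in a uniformly chosen $k$-subset have law $P_1$ and the others have law $P_0$. Let $e_k$ be the $k$th elementary symmetric polynomial of $e^{Z_1},\dots,e^{Z_{d-1}}$, and let $W_k=e_{k-1}/e_k$. The density of $Q_k$ with respect to $Q_0$ is $e_k(d/s-1)^k/\binom{d-1}k$. Hence
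$$\frac ks\,dQ_{k-1}=\frac{d-k}{d-s}\,W_k\,dQ_k. \tag{9}$$

**Lemma A.1.** *Let $p=(p_0,\dots,p_s)$ be a probability vector.*

(i) *With $x_k=\frac{d-k+1}{d-s}p_{k-1}$ and $y_k=\frac ksp_k$, we have $R\ge\sum_{k=1}^sG(x_k,y_k)$.*

(ii) *Let $p_0=0$ and $c_p=\sum_kp_k\frac{d-k}{d-s}$. Let $K$ equal $k$ with probability $c_p^{-1}p_k\frac{d-k}{d-s}$, let $X'\sim Q_K$ given $K$, and put $\bar W=\mathbf E(W_K\mid X')$. Then*
$$\psi-R\le\gamma\sum_k(s-k)p_k+c_p\,\mathbf E\,\Gamma(1,\bar W).$$

*Proof.* Draw $k$ from $p$, and then draw the support uniformly among the $k$-subsets of $\{1,\dots,d\}$. Use $P_1$ on the support and $P_0$ elsewhere. The resulting Bayes risk is at most $R$.

(i) When deciding on $\eta_j$, reveal all the other labels. There are $\binom{d-1}{k-1}$ configurations of them with $k-1$ ones. The two completions of such a configuration have prior masses $p_{k-1}/\binom d{k-1}$ and $p_k/\binom dk$. Summing the Bayes errors of these two-point problems over $j$ and over the configurations gives the bound.

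(ii) By symmetry, the Bayes risk is $d$ times the Bayes error for $\eta_d$. It therefore equals
$$\int G\Big(\sum_kp_k\frac{d-k}{d-s}\,dQ_k,\ \sum_kp_k\frac ks\,dQ_{k-1}\Big)=c_p\,\mathbf E\,G(1,\bar W),$$
where we used (9). Also $c_p\mathbf E\bar W=\sum_kp_kk/s$, so that $c_p\{N(0)+M(0)\mathbf E\bar W\}=\psi-\gamma\sum_k(s-k)p_k$. ∎

For $p_s=1$, the Bayes rule in (ii) is the selector of [4].

In the one-sided Gaussian model we will also use
$$M'(u)=h\exp\Big\{\Big(1-\frac ta\Big)u-\frac{u^2}{2a^2}\Big\},\qquad -N'(u)=h\exp\Big\{-\frac ta\,u-\frac{u^2}{2a^2}\Big\}. \tag{10}$$
If $s\le d/2$, then $t/a\ge1/2$, and integration of (10) gives
$$N(0)\le M(0),\qquad N(u)\le e^{-u/2}N(0)\quad\text{for }u\ge0. \tag{11}$$

### Proof of Theorem 2.2

Lemma A.1(i) gives $R\ge\mathcal E$. Taking $p_{s-1}=p_s=1/2$ gives $\mathcal E\ge G(1/2,1/2)=\psi/2$. Since $R\le\psi$, it remains to prove the upper bound for $\psi\le1$.

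For $u_1,\dots,u_s\in[-\infty,\infty]$, set $u_k=\infty$ for $k>s$ and
$$\mathcal R_k(u)=\frac ksM(u_k)+\frac{d-k}{d-s}N(u_{k+1}),\qquad 0\le k\le s,$$
the first term being absent for $k=0$. Then $\mathcal E=\max_p\min_u\sum_kp_k\mathcal R_k(u)$. Because $dM/dN=-e^u$, each $\mathcal R_k$ is a continuous convex function of $(N(u_1),\dots,N(u_s))\in[0,d-s]^s$. By the minimax theorem, there is $u$ with $\max_k\mathcal R_k(u)=\mathcal E$. In particular, $N(u_k)\le\mathcal E\le\psi$ for all $k\ge1$.

Let $B=-\frac23\log\psi\ge0$. By (11), $N(B)\le\psi^{4/3}/2$. Moreover,
$$M(B)\le e^BG(1,e^{-B})\le e^B\psi=\psi^{1/3}.$$
Define
$$\tilde\eta_j=I\big(Z_j\ge\min(u_{K_j+1},B)\big),\qquad K_j=\sum_{i\ne j}\hat\eta_i^+ .$$
Let $\theta\in\Theta_d^+(s,a)$ have $k$ nonzero components. The variable $K_j$ is independent of $X_j$. It differs from $k-\eta_j$ with probability at most $\mathbf E_\theta|\hat\eta^+-\eta|\le\psi$. Conditioning on $K_j$ and using $d/(d-s)\le2$, we get
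$$\mathbf E_\theta|\tilde\eta-\eta|\le\mathcal R_k(u)+2N(B)+\psi\{M(B)+2\psi\}\le\mathcal E+4\psi^{4/3}.\qquad∎$$

### Proof of Theorem 2.1

By (1) and Theorem 2.2, we only need to prove $R\ge(1-5s^{-2/3})\psi$. This is trivial for $s\le11$, so let $s\ge12$.

*Case $a^2\ge2$.* Let $x,y>0$ and $u=\log(y/x)$. We have $G(x,y)=\int\min(x,ye^z)|N'(z)|\,dz$. Substituting $w=z+u$ and using (10), we obtain
$$G(x,y)=\sqrt{xy}\,e^{-u^2/(2a^2)}\int\min(1,e^w)\,|N'(w)|\,e^{u(t/a-1/2+w/a^2)}\,dw .$$
Exchanging $x$ and $y$ changes the sign of $u$. Since $\cosh\ge1$,
$$\frac{G(x,y)+G(y,x)}2\ge\psi\sqrt{xy}\,\Big(1-\frac{u^2}4\Big)\ge\psi\,(3\sqrt{xy}-x-y). \tag{12}$$
The last step uses $\sqrt{xy}\,u^2/4\le4\sqrt{xy}\sinh^2(u/4)=(\sqrt x-\sqrt y)^2$.

Let $\ell=\lceil(3\pi^2s)^{1/3}\rceil$, so that $3\le\ell\le s$. Set
$$p_{s+1-i}=\frac2\ell\sin^2\Big(\frac{\pi i}\ell\Big),\qquad 1\le i\le\ell-1,$$
and $p_k=0$ otherwise. This probability vector is symmetric about the centre of its support, and $\sum_k\sqrt{p_{k-1}p_k}=\cos(\pi/\ell)$. Also, $p_{k-1}p_k>0$ only if $k\ge s+3-\ell$. Lemma A.1(i), the symmetry of $p$ and (12) give
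$$R\ge\Big(1-\frac{\ell-3}s\Big)\sum_kG(p_{k-1},p_k)\ge\Big(1-\frac{\ell-3}s\Big)\Big(3\cos\frac\pi\ell-2\Big)\psi .$$
Hence
$$1-\frac R\psi\le\frac{\ell-3}s+\frac{3\pi^2}{2\ell^2}\le\frac32(3\pi^2)^{1/3}s^{-2/3}<5s^{-2/3}.$$

*Case $a^2<2$.* Since $M'\le s/(a\sqrt{2\pi})$, formula (8) yields
$$\Gamma(1,y)\le\frac{s\,(y\log y-y+1)}{a\sqrt{2\pi}}\le\frac{s\,(y-1)^2}{a\sqrt{2\pi}} .$$
By (9), $W_s=dQ_{s-1}/dQ_s$. Removing a random element from a uniform $s$-subset $S$ gives a uniform $(s-1)$-subset. Therefore, under $Q_s$,
$$W_s=\mathbf E\Big(\frac1s\sum_{j\in S}\frac{f_0}{f_1}(X_j)\ \Big|\ X'\Big),\qquad\text{and so}\qquad \mathbf E(W_s-1)^2\le\frac{e^{a^2}-1}s .$$
Lemma A.1(ii) with $p_s=1$ gives $\psi-R\le(e^{a^2}-1)/(a\sqrt{2\pi})<1.81$. On the other hand, $\psi\ge s\int\min(f_0,f_1)=2s\Phi(-a/2)>0.47s$. Thus $1-R/\psi<4/s$. ∎

### Proof of Lemma 3.1

(i) The scaling relation is a change of variable. If $\tau=0$ and $\mathcal I(\nu)<\infty$, then $\nu$ has a density $w^2$ with $w\in H^1(\mathbb R)$, $w=0$ on $(-\infty,0]$, and $\mathcal I(\nu)=4\int w'^2$. So $\Lambda(1,0)$ is the lowest Dirichlet eigenvalue of $w\mapsto-2w''+xw$ on $(0,\infty)$. The function $A(x)=\mathrm{Ai}(2^{-1/3}x-\zeta)$ is a positive eigenfunction, with eigenvalue $2^{1/3}\zeta$. Scaling gives the value for any $\kappa$.

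(ii) By [14, Theorem 4.2], $\mathcal I(F)$ is the supremum of $(\int g'dF)^2/\int g^2dF$ over $g\in C_c^1$ with $\int g^2dF>0$. Optimizing over multiples of $g$ and smoothing, we get $\mathcal I(F)/2=\sup_{g\in C_c^\infty}\int(-\mathcal Sg)\,dF$.

On the weakly compact set of probability measures on $[0,\infty]$, define
$$J(\nu)=\sup_{g\in C_c^\infty}\int\{-\mathbf E\,\mathcal Sg(x+\tau\xi)\}\,\nu(dx),$$
the integrand being extended continuously by 0 at $x=\infty$. Then $J$ is nonnegative and lower semicontinuous, and
$$\Lambda(\kappa,\tau)=\min_\nu\Big\{\kappa\int x\,d\nu+J(\nu)\Big\}.$$

If lower semicontinuous functions increase on a compact space, their minima converge to the minimum of their limit. Applying this as $\kappa\to\infty$ gives $\Lambda(\infty,\tau)=J(\delta_0)=1/(2\tau^2)$. Applying it as $B\to\infty$ gives
$$\min_\nu\Big\{\int\min(\kappa x,B)\,d\nu+J(\nu)\Big\}\to\Lambda(\kappa,\tau).$$
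For fixed $B$, the underlying payoff is continuous and affine in $\nu$. In $g$, it is concave and continuous for the $C^1$ norm. By Sion's minimax theorem [19], the last minimum equals
$$\sup_g\inf_{x\ge0}\{\min(\kappa x,B)-\mathbf E\,\mathcal Sg(x+\tau\xi)\}.$$
This proves "$\le$" in (5). The reverse inequality follows by integrating with respect to $\nu$.

(iii) The minimum defining $\Lambda$ is attained, and a probability measure on $\mathbb R$ has positive Fisher information. So $\Lambda>0$. As a finite concave function of $\kappa\in(0,\infty)$, $\Lambda$ is continuous in $\kappa$. By scaling, $\Lambda(1,\cdot)$ is continuous on $(0,\infty)$. At $\tau=0$ it is lower semicontinuous by (5). It is also upper semicontinuous there, because convolution does not increase Fisher information, so that $\Lambda(1,\tau)\le\Lambda(1,0)$.

(iv) Let $\nu_n$ be the image of $\nu$ under $x\mapsto\min(\lfloor nx\rfloor/n,\,n)$. Its mean does not exceed that of $\nu$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2)$. The densities $w_n=\nu_n*\varphi_\tau$ converge pointwise to $\nu*\varphi_\tau$, together with their derivatives. By the Cauchy–Schwarz inequality, $w_n'^2/w_n\le\nu_n*(\varphi_\tau'^2/\varphi_\tau)$. These majorants converge pointwise, and they and their limit have integral $\tau^{-2}$. The Fisher informations thus converge, by generalized dominated convergence. ∎

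### Proof of Theorem 4.1

Below, $d$ is large, and $c,C$ are positive constants that do not depend on $d$ or $\theta$. We need the following estimates.

**Lemma A.2.** *We have*
$$sE_1q'(Z)+(d-s)E_0q'(Z)=V,\qquad s\operatorname{Var}_1q(Z)+(d-s)\operatorname{Var}_0q(Z)=bV. \tag{13}$$
*Under* (C1)–(C3), *$\min\{M(z),N(z)\}\ge ch$ for $|z|\le\varepsilon/4$, and*
$$\varepsilon^2/4\le b\le1,\qquad ch\le V\le\psi\le s,\qquad L\ge s^{\varepsilon/3}. \tag{14}$$

*Proof.* The identities (13) follow from (7), since $(1+e^z)q'=q$ and $e^z(1-q)^2+q^2=q$.

By (C2), $M'\ge h/2$ and $-N'\ge h/4$ on $[-\varepsilon/2,\varepsilon/2]$. This gives the lower bounds on $M$ and $N$, and hence $\psi\ge ch$. Next, $\psi=(d-s)E_0\min(1,e^Z)$, so $\psi/2\le V\le\psi$. Since $\gamma\le\psi/s$, condition (C3) gives $L^3\ge sh/\psi\ge s^\varepsilon$.

To bound $b$, let $\eta_0$ be Bernoulli with parameter $s/d$ and variance $\varsigma$. Let $X\sim P_{\eta_0}$ and $U=I(Z\ge0)$. Then $\mathbf E(\eta_0\mid X)=q(Z)$, whence
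$$\operatorname{Var}q(Z)=\operatorname{Cov}(\eta_0,q(Z))=\varsigma b,\qquad \operatorname{Cov}(q(Z),U)=\operatorname{Cov}(\eta_0,U)\ge\varsigma(1-\psi/s).$$
Also $\operatorname{Var}U\le2s/d\le4\varsigma$. The Cauchy–Schwarz inequality yields $b\ge\varepsilon^2/4$. ∎

Set $\kappa_d=\gamma L^3/h$ and $\tau_d=\sqrt v/L$. Then $(\kappa_d,\tau_d)\in\mathcal K$ and
$$h\Lambda(\gamma/h,\sqrt v)=hL^{-2}\Lambda(\kappa_d,\tau_d).$$
Passing to subsequences, we may assume that $(\kappa_d,\tau_d)\to(\kappa,\tau)\in\mathcal K$. By Lemma 3.1(iii) and $R\le R^*$, it suffices to prove
$$\liminf\frac{L^2}h(\psi-R^*)\ge\Lambda(\kappa,\tau), \tag{15}$$
$$\limsup\frac{L^2}h(\psi-R)\le\Lambda(\kappa,\tau). \tag{16}$$

**Proof of (15).** Fix $g\in C_c^\infty$, on which the constants may now depend. Take $\theta$ in the class, with $|S|=s-m$. Put
$$\delta_j=\mathbf E_\theta Y_j-\eta_j,\qquad D=\sum_j|\delta_j| .$$
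Parameters away from $a_0,a_1$ bias the count $\sum_jY_j$. Step 1 shows that they also reduce the error probabilities, and this will compensate for the bias.

*Step 1.* We claim that, for $|z|\le\|g\|_\infty/L$ and some $c_1>0$,
$$\begin{aligned}\mathbf P_\theta(Z_j<z)&\le\frac{M(z)}s-\frac{c_1h|\delta_j|}V&&\text{for }j\in S,\\ \mathbf P_\theta(Z_j\ge z)&\le\frac{N(z)}{d-s}-\frac{c_1h|\delta_j|}V&&\text{for }j\notin S.\end{aligned} \tag{17}$$
Let $j\in S$, $F(y)=P_1(Z<y)$ and $\Delta(y)=F(y)-\mathbf P_\theta(Z_j<y)$. The ratio $\ell=\mathsf f_{\theta_j}/f_1$ is a nondecreasing function of $Z$, so $\Delta\ge0$. For the same reason, $\Delta(y)/F(y)=E_1(1-\ell\mid Z<y)$ is nonincreasing, and $\Delta(y)/(1-F(y))=E_1(\ell-1\mid Z\ge y)$ is nondecreasing. Using the first fact for $y\ge z$ and the second for $y<z$, we get
$$\Delta(y)\le\Delta(z)\Big\{\frac{F(y)}{F(z)}+\frac1{1-F(z)}\Big\}\qquad\text{for all }y.$$
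Integration against $q'(y)\,dy$ gives
$$0\le b\,\delta_j\le\Delta(z)\Big\{\frac V{M(z)}+\frac s{s-M(z)}\Big\}\le\frac{CV}h\,\Delta(z).$$
Here we used $ch\le M(z)\le\psi+O(h/L)\le(1-\varepsilon/2)s$ and (14). This proves the first line of (17). The second line follows from the same argument with $-Z,P_0,N,d-s$ in place of $Z,P_1,M,s$, since $q(-z)=1-q(z)$.

*Step 2.* Let $\mathsf M(y)=M(g(y/L)/L)$ and $\mathsf N(y)=N(g(y/L)/L)$. Since $T_j$ is independent of $X_j$, (17) implies
$$\mathbf E_\theta|\hat\eta^g-\eta|\le\frac1{d-s}\sum_{j\notin S}\mathbf E_\theta\mathsf N(T_j)+\frac1s\sum_{j\in S}\mathbf E_\theta\mathsf M(T_j)-\frac{c_1hD}V. \tag{18}$$
By (C2) and $(M+N)'(z)=(1-e^{-z})M'(z)$, we have, uniformly in $y$,
$$\mathsf M(y)+\mathsf N(y)=\psi+\frac h{2L^2}\,g^2(y/L)+O(hL^{-3}),\qquad \mathsf M'(y)=\frac h{L^2}\,g'(y/L)+O(hL^{-3}).$$
Moreover, the derivatives of order $i=0,1,2$ of $\mathsf M-M(0)$ and of $\mathsf N-N(0)$ are $O(hL^{-1-i})$.

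Let $T=s-\sum_iY_i=T_j-Y_j$. The variable $Y_j$ is bounded by $1/b$ and is independent of $T_j$. So, for $\phi\in\{\mathsf M,\mathsf N\}$, Taylor's formula gives
$$\mathbf E_\theta\phi(T_j)=\mathbf E_\theta\phi(T)+(\eta_j+\delta_j)\,\mathbf E_\theta\phi'(T)+O(hL^{-3}).$$
The two sums in (18) therefore contribute
$$\begin{aligned}&\Big(1+\frac m{d-s}\Big)\mathbf E_\theta\mathsf N(T)+\Big(1-\frac ms\Big)\mathbf E_\theta\{\mathsf M(T)+\mathsf M'(T)\}+O\Big(\frac h{L^3}+\frac{hD}{sL^2}\Big)\\ &\qquad=\psi-\gamma m+\frac h{L^2}\,\mathbf E_\theta\,\mathcal Sg(T/L)+O\Big(\frac h{L^3}+\frac{h(m+D)}{sL}\Big).\end{aligned} \tag{19}$$

*Step 3.* We have $\mathbf E_\theta T=m+O(D)$. For two stochastically ordered laws on $[0,1]$, the variances differ by at most twice the difference of the means. Together with (13), this gives $\operatorname{Var}_\theta T=v+O(mv/s+D)$.

Lindeberg's replacement argument allows us to replace $T$ by a Gaussian variable with the same mean and variance. Since the $Y_j$ are bounded, this changes $\mathbf E_\theta\,\mathcal Sg(T/L)$ by $O(L^{-3}\operatorname{Var}_\theta T)$. Furthermore, $(x,w)\mapsto\mathbf E\,\mathcal Sg(x+\sqrt w\,\xi)$ is Lipschitz on $\mathbb R\times[0,\infty)$. As $v\le L^2$,
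$$\mathbf E_\theta\,\mathcal Sg(T/L)=\mathbf E\,\mathcal Sg(m/L+\tau_d\xi)+O\Big(\frac1L+\frac ms+\frac DL\Big). \tag{20}$$

Insert (19) and (20) in (18). The error terms containing $m$ are $O(\gamma m/L)$ by (C3). Those containing $D$ are $O(hD/(VL))$, because $V\le\min(s,L^2)$. Since $L\to\infty$, they are absorbed by $-c_1hD/V$. Thus
$$\frac{L^2}h(\psi-R^*)\ge\inf_{x\ge0}\big\{(1-C/L)\kappa_dx-\mathbf E\,\mathcal Sg(x+\tau_d\xi)\big\}-C/L .$$
For any $0<\kappa'<\kappa$, the lower limit of the right-hand side is at least $\inf_{x\ge0}\{\kappa'x-\mathbf E\,\mathcal Sg(x+\tau\xi)\}$. Take the supremum over $g$, use (5), and let $\kappa'\uparrow\kappa$. This proves (15).

**Proof of (16) for $\tau=0$.** Note first that, by (8) and (C2), for any $\tau$,
$$\Gamma(1,y)=\frac h2(y-1)^2\big(1+O(|y-1|)\big)\qquad\text{for }|\log y|\le\varepsilon. \tag{21}$$

If $\tau=0$, then $\kappa_d=1$ for large $d$, so $L^3=h/\gamma\le s/\varepsilon$. Fix an integer $n>2+3/\varepsilon$. Let $w=\phi^n$, where $\phi\in C_c^\infty(0,\infty)$ is nonnegative and $\int w^2=1$. We apply Lemma A.1(i) with
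$$p_k=\frac1\Sigma\,w^2\Big(\frac{s-k}L\Big),$$
where $\Sigma\sim L$ is the normalizing constant. Since $p_s=0$, the lemma reads
$$\psi-R\le\gamma\sum_k(s-k)p_k+\sum_{k=1}^s\Gamma(x_k,y_k).$$
The first term is $hL^{-2}(\int xw^2+o(1))$. The second sum has $O(L)$ nonzero terms, all with $s-k=O(L)$. We split them into two groups.

If $\phi((s-k)/L)<L^{-1/2}$, then $x_k+y_k=O(L^{-n-1})$. By (8), these terms contribute $O(\psi L^{-n})$. This is $o(hL^{-2})$, because $\psi\le hs\le hL^{3/\varepsilon}$.

For the other terms, $y_k/x_k=1+O(L^{-1/2})$. Using (21) and $L/s=O(L^{-2})$, we get, uniformly in $k$,
$$\Gamma(x_k,y_k)=(2+o(1))\,h\,(\sqrt{x_k}-\sqrt{y_k})^2=\frac{(2+o(1))h}{L^2\Sigma}\Big\{w'\Big(\frac{s-k}L\Big)+O(L^{-1})\Big\}^2 .$$
Hence the left-hand side of (16) is at most $\int(xw^2+2w'^2)$.

Now take $\phi$ proportional to $A^{1/n}\chi$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[2\delta,1/\delta]$ and to 0 outside $[\delta,2/\delta]$, with $|\chi'(x)|\le C/x$. We have $A(x)=O(x)$ at zero, and $A,A'$ decay exponentially at infinity. So the integral tends to $2^{1/3}\zeta=\Lambda(1,0)$ as $\delta\to0$.

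**Proof of (16) for $\tau>0$.** Now $V\asymp L^2\ge s^{2\varepsilon/3}$ and $L=O(\sqrt s)$. We use Lemma A.1(ii) with $p$ supported in $[s-BL,s]$ for a fixed $B$.

*Step 1: expansion of $W_k$.* Put
$$\omega_k=\log W_k,\qquad H(x)=\sum_{j<d}q(Z_j+x).$$
We use Darroch's theorem [6]: every mode of a sum of independent Bernoulli variables is within distance 1 of its mean.

Take Bernoulli variables with parameters $q(Z_j+\omega_k)$, $j<d$. Their sum equals $l$ with probability proportional to $e^{l\omega_k}e_l$. This sequence is log-concave by Newton's inequalities, and it takes equal values at $k-1$ and $k$. So both points are modes, and
$$k-1\le H(\omega_k)\le k. \tag{22}$$
Also $|H''|\le H'$, whence
$$e^{-|x|}H'(0)\le H'(x)\le e^{|x|}H'(0). \tag{23}$$

Let $s-BL-1\le l\le s$. Under $Q_l$, each of $H(0)$ and $H'(0)$ is distributed as a sum of independent variables with values in $[0,1]$. By the definition of $V$ and (13),
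$$\mathbf EH(0)=l+O\Big(\frac{(s-l+1)V}s\Big),\qquad \operatorname{Var}H(0)\sim bV,\qquad \mathbf EH'(0)\sim V. \tag{24}$$
In particular, $H(0)=s+O_P(L)$ and $H'(0)/V\to1$ in probability.

By (22) and (23),
$$e^{-1}H'(0)\min(|\omega_k|,1)\le|H(0)-k|+1. \tag{25}$$
Thus $\max_{s-BL\le k\le s}|\omega_k|=O_P(1/L)$. Using (22) and (23) once more, we obtain, under $Q_l$,
$$\max_{s-BL\le k\le s}\Big|\omega_k-\frac{k-H(0)}V\Big|=o_P(1/L). \tag{26}$$
Bernstein's inequality for $H(0)$ and $H'(0)$, combined with (24) and (25), also gives
$$Q_l(|\omega_k|>x)\le Ce^{-cVx^2}\qquad\text{for }0<x<1,\ \ s-BL\le k\le s. \tag{27}$$

*Step 2: uniform integrability.* By (21) and (8),
$$\frac{L^2}h\,\Gamma(1,W_k)\le CL^2\omega_k^2\,I(|\omega_k|\le\varepsilon)+\frac{L^2\psi}h(1+W_k)\,I(|\omega_k|>\varepsilon).$$
Under $Q_k$, the first term has a bounded second moment by (27). By (9), $W_k\,dQ_k\le dQ_{k-1}$. So the second term has expectation at most $Cs^2e^{-cV\varepsilon^2}$, which tends to zero.

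Hence the sequence $L^2h^{-1}\Gamma(1,W_K)$ is uniformly integrable. By Jensen's inequality, so is $L^2h^{-1}\Gamma(1,\bar W)$. In view of (21), if $L(\bar W-1)$ converges in law to a variable $\Xi$, then
$$\frac{L^2}h\,\mathbf E\,\Gamma(1,\bar W)\to\frac12\,\mathbf E\,\Xi^2. \tag{28}$$

*Step 3: the case $\kappa=\infty$.* Here $L=\sqrt v$ for large $d$. Take $p_s=1$, so that $\bar W=W_s$. By (24), (26) and the central limit theorem, $L(W_s-1)$ converges in law to $\mathcal N(0,1)$, since $v\cdot bV/V^2=1$. By Lemma A.1(ii) and (28), the left-hand side of (16) is at most $1/2=\Lambda(\infty,1)$.

*Step 4: the case $\kappa<\infty$.* By (C3), $L^3=O(s)$. Hence $V=o(s)$, $b\to1$ and $V/L^2\to\tau^2$.

Let $\nu$ have finitely many atoms $\alpha_i\ge0$ with weights $\nu_i$, and let $k_i=s-\lfloor\alpha_iL\rfloor$. Choose $p_{k_i}$ proportional to $\nu_i/(d-k_i)$, and $p_k=0$ for all other $k$. Then $K=k_i$ with probability $\nu_i$, $c_p\to1$, and
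$$\frac{L^2}h\,\gamma\sum_k(s-k)p_k\to\kappa\int x\,d\nu .$$
By (24) and the central limit theorem, $\Upsilon=(s-H(0))/L$ converges in law to $\nu*\mathcal N(0,\tau^2)$. Denote the density of this law by $f_\nu$. From (26) and (9), for every $i$,
$$L(W_{k_i}-1)=\frac{\Upsilon-\alpha_i}{\tau^2}+o_P(1),$$
$$\log\frac{dQ_{k_i}}{dQ_s}=\sum_{k=k_i+1}^s\omega_k+O\Big(\frac{L^2}s\Big)=\frac{\alpha_i\Upsilon-\alpha_i^2/2}{\tau^2}+o_P(1).$$
Bayes' formula now yields
$$L(\bar W-1)=\frac{\sum_i\nu_i\varphi_\tau(\Upsilon-\alpha_i)(\Upsilon-\alpha_i)/\tau^2}{\sum_i\nu_i\varphi_\tau(\Upsilon-\alpha_i)}+o_P(1)=-\frac{f_\nu'}{f_\nu}(\Upsilon)+o_P(1).$$
By Lemma A.1(ii) and (28), the left-hand side of (16) is at most
$$\kappa\int x\,d\nu+\frac12\,\mathcal I\big(\nu*\mathcal N(0,\tau^2)\big).$$
Lemma 3.1(iv) completes the proof. ∎

### Proof of Theorem 3.1

We check (C1)–(C3) for a sufficiently small $\varepsilon$. Condition (C1) is assumed.

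Let $\lambda=\log(d/s-1)$, which is bounded away from zero. Since $\Phi(t-a)\le\psi/s$, we have $t-a=\lambda/a-a/2\le C$. So $a$ is bounded away from zero and $t/a$ is bounded. Now (C2) follows from (10), and it implies $M(0)\ge ch$. By (11),
$$s\gamma\ge M(0)\Big(1-\frac s{d-s}\Big)\ge ch .$$
Finally, (11) and the usual bound on the Mills ratio give
$$\frac\psi{2h}\le\frac{M(0)}h=\frac{a\,\Phi(t-a)}{\varphi(t-a)}\le\frac{Ca}{1+(a-t)_+}\le C\sqrt{\log d}\le C\sqrt s. \tag{29}$$
Here we used that $a-t\ge a/4$ when $a^2\ge4\lambda$. This proves (C3). ∎

### Proof of Corollary 4.1

The density of $|X_j|$ on $(0,\infty)$ is $2\varphi(x)e^{-\vartheta^2/2}\cosh(\vartheta x)$, with $\vartheta=|\theta_j|$. This family has monotone likelihood ratio, and we take $a_0=0$ and $a_1=a$.

The selectors (2) depend only on the $|X_j|$, so the upper bound of Theorem 4.1 applies to $\Theta_d(s,a)$. Its lower bound is a bound on Bayes risks. If the nonzero means are given independent uniform signs, the signs of the $X_j$ are independent of $(|X_1|,\dots,|X_d|,\eta)$. So the lower bound applies as well. It remains to check (C2) and (C3).

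Let $\lambda=\log(d/s-1)\to\infty$. For $|u|\le1$, define $t_u>0$ by $\cosh(at_u)=e^{a^2/2+\lambda+u}$. Then
$$\frac a2+\frac{\lambda-1}a\le t_u\le\frac a2+\frac{\lambda+2}a,$$
and in particular $t_0\to\infty$. Since $\Phi(t_0-a)-\Phi(-t_0-a)\le\psi/s$, we have $t_0-a\le C$. Hence $a\to\infty$ and $t_u/a$ is bounded.

From $N(u)=2(d-s)\Phi(-t_u)$ we find
$$M'(u)=\frac{2(d-s)e^u\varphi(t_u)}{a\tanh(at_u)},\qquad (\log M')'(u)=1-\frac{t_u}{a\tanh(at_u)}-\frac1{\sinh^2(at_u)} .$$
The last expression is bounded, which gives (C2) and $M(0)\ge ch$.

Next, $N(0)\le2(d-s)\varphi(t_0)/t_0\le2h$. Since $s/d\to0$, it follows that $s\gamma\ge ch$. Finally, $h\ge s\varphi(t_0-a)/a$ and $M(0)\le s\Phi(t_0-a)$. As in (29), $M(0)\le Ch\sqrt s$, and so $\psi\le Ch\sqrt s$. This proves (C3). ∎

### Proof of Theorem 5.1

The assumptions imply $a\to\infty$ and $a-t\to\infty$. Hence $\psi/s\le2\Phi(t-a)\to0$, $b\to1$ and $v\sim V$. By (10) and dominated convergence,
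$$\frac{M(0)}h\to\frac1{1-\rho},\qquad \frac{N(0)}h\to\frac1\rho,\qquad \frac Vh\to\int_{\mathbb R}\frac{e^{(1-\rho)u}}{1+e^u}\,du=\frac\pi{\sin(\pi\rho)} .$$
Therefore
$$h\sim\rho(1-\rho)\psi,\qquad \gamma\sim\frac h{(1-\rho)s},\qquad \frac{\gamma v^{3/2}}h\sim\frac1{(1-\rho)s}\Big(\frac{\pi\rho(1-\rho)\psi}{\sin(\pi\rho)}\Big)^{3/2}.$$
These relations and (10) give (C1)–(C3), so Theorem 4.1 applies. Parts (i) and (ii) follow from (6). Part (iii) follows from $h\Lambda(\gamma/h,\sqrt v)=(h/v)\Lambda(\gamma v^{3/2}/h,1)$ and the continuity of $\Lambda$. ∎

### Proof of Corollary 5.1

For $x,y>0$, a change of variable gives
$$\int\min(xf_0,yf_1)=\sqrt{xy}\ \frac{e^{-a^2/8}}a\int_{\mathbb R}e^{-|z|/2}\,\varphi\Big(\frac{z-\log(y/x)}a\Big)dz .$$
The last integral is at most $4\varphi(0)$ and tends to this value as $a\to\infty$. Let $\epsilon_a=2\varphi(0)e^{-a^2/8}/a$. Then $\psi/\epsilon_a\to2\sqrt{s(d-s)}$ and
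$$\frac{\mathcal E}{\epsilon_a}\to\max_p\ 2\sum_{k=1}^s\sqrt{k(d-k+1)\,p_{k-1}p_k}=\mu_{d,s}.$$
Since $\psi\to0$, Theorem 2.2 gives $R/\mathcal E\to1$. ∎

## References

1. Abraham, K., Castillo, I. and Roquain, É. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**. arXiv:2109.13601.
2. Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.
3. Bollobás, B., Lee, J. and Letzter, S. (2018). Eigenvalues of subgraphs of the cube. *European J. Combin.* **70**, 125–148.
4. Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* **51**. arXiv:2112.15042.
5. Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875. arXiv:1512.01832.
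6. Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35**, 1317–1321.
7. Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.
8. Feldman, I. (1991). Constrained minimax estimation of the mean of the normal distribution with known variance. *Ann. Statist.* **19**, 2259–2265.
9. Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**. arXiv:1811.05124.
10. Genovese, C. R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* **13**, 2107–2143.
11. Ghosh, P. (2026). Sharp asymptotic minimaxity of the Gavrilov–Benjamini–Sarkar step-down testing procedure in sparse Gaussian sequence models. arXiv:2607.05893.
12. Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319.
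13. Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **26**, 37–51.
14. Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley.
15. Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73–103.
16. Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**, 552–568.
17. Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
18. Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* **77**, 279–303.
19. Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171–176.
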